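# ONE INEQUALITY IN TWO DIRECTIONS: A SHORT CONVERGENCE PROOF FOR PROJECTED SFBD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected SFBD estimates a distribution of trajectories from incomplete records by alternating a damped posterior update with a projection. Its convergence theorem gives an $O(1/K)$ rate under summable posterior errors, monotone descent under exact posteriors, and convergence to the admissible solution set. The existing proof derives the rate and the monotonicity from two separate information inequalities, and it analyzes the limit of the adaptive step size. We show that the two inequalities are the same: exchanging the observation kernel with its posterior turns one into the other. The step-size analysis can also be dropped, because a one-line lower bound suffices. The full theorem then follows, under the original hypotheses, from one short lemma used twice.

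## 1 INTRODUCTION

A standard way to learn from incomplete records is to complete them with the current model and refit the model to the completions. Projected SFBD refreshes only a fraction of the completions, adapts that fraction to the error of a learned posterior, and projects the result onto a constraint set. The paper that introduced it (Anonymous, 2027), called the *source paper* below, proves convergence of this scheme in its Theorem 1.

That proof tracks two divergences. One compares the target with the iterate on the space of trajectories, and its descent inequality gives the rate. The other compares their images on the space of records, and its descent inequality gives monotonicity. Each receives its own derivation. A further argument shows that the step size eventually reaches its cap.

This note uses a symmetry of Bayes' rule to remove the second derivation. The posterior is itself a channel, from records to trajectories, and its own posterior is the original observation kernel. Seen from the record space, an exact update is therefore another update of the same kind, and the first descent inequality already applies to it. The step-size argument is replaced by the remark that a moving average never exceeds its largest input.

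The resulting proof covers inexact posteriors, projection, adaptive steps and general observation kernels. It uses no lemma of the source paper. The only results it quotes about KL divergence are the chain rule and Pinsker's inequality.

## 2 Related Work

With exact posteriors, full steps and no projection, the iteration is the EM algorithm for a mixing distribution (Dempster et al., 1977). It has been analyzed as alternating minimization (Csiszár & Tusnády, 1984) and as mirror descent (Aubin-Frankowski et al., 2022). Its monotonicity is classical. Byrne & Lee (2015, Eq. (11.11)) derive the form with a KL remainder from Pythagorean identities, and Pinzón & Palamidessi (2025) give a concise proof through the EM decomposition. Hosseintabar et al. (2025) allow inexact posteriors and prove monotonicity and a rate as two separate results, without damping or projection. Lu et al. (2026a) give the damped descent inequality and the adaptive rule for Gaussian corruption, and Lu et al. (2026b) treat general corruptions. The source paper contains the only earlier proof of the complete theorem that we know.

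A second body of work concerns how well a channel can be undone. For exact posteriors and full steps, our Lemma 1 is the classical recovery inequality of Li & Winter (2018, Eq. (17)). Its damped, inexact form is Step 1 of the source proof, stated for an arbitrary channel. It is also well known that Bayesian inversion is an involution; see, for example, Parzygnat & Buscemi (2023). Our contribution is to combine these two facts, so that monotonicity needs no argument of its own. We have not seen this deduction elsewhere, although the EM literature is too large to exclude an earlier occurrence.

## 3 Preliminaries

Let $\mathcal H$ be the separable Hilbert space of trajectories. Let the record space $\mathcal Y$ be a Borel subset of a Polish space, which includes the finite lists of time–value pairs used in the source paper. For a Markov kernel $M$ and a law $a$, write $Ma=\int M_x\,a(dx)$.

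The observation kernel is $r$, and the observed law is $q=rp_{\rm data}$. The admissible family $\mathfrak P_{\mathcal C}$ consists of the candidate laws carried by a constraint set $\mathcal G\subseteq\mathcal H$. The solution set is
$$\mathcal S=\{p\in\mathfrak P_{\mathcal C}: rp=q\}.$$

**Projected SFBD.** Let $u^k$ and $u^{\rm data}$ be the posterior kernels of $r$ under the priors $p^k$ and $p_{\rm data}$. Let $\hat u^k$ be the learned posterior and $R$ the projection kernel. The iteration is
$$\bar p^{k+1}=(1-\gamma_k)p^k+\gamma_k\,\hat u^kq,\qquad p^{k+1}=R\bar p^{k+1}.\tag{1}$$
Numbers $\delta_k\ge0$ bound the excess error of the learned posterior:
$$\int \mathrm{KL}(u^{\rm data}_y\|\hat u^k_y)\,q(dy)\le\int \mathrm{KL}(u^{\rm data}_y\|u^k_y)\,q(dy)+\delta_k.\tag{2}$$
For $\beta,\gamma_{\max}\in(0,1)$ and $\gamma_{\rm base},v_0>0$, the step sizes are
$$v_{k+1}=\beta v_k+(1-\beta)\delta_k^2,\qquad \gamma_k=\min\{\gamma_{\rm base}/\sqrt{v_{k+1}},\ \gamma_{\max}\}.\tag{3}$$
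The two divergences are $H_k=\mathrm{KL}(p_{\rm data}\|p^k)$ and $D_k=\mathrm{KL}(q\|rp^k)$.

**KL divergence.** On standard Borel spaces, the *chain rule* (Dupuis & Ellis, 1997, Theorem C.3.1) states that
$$\mathrm{KL}\big(a(dx)M_x(dz)\,\big\|\,b(dx)N_x(dz)\big)=\mathrm{KL}(a\|b)+\int\mathrm{KL}(M_x\|N_x)\,a(dx).$$
Conditioning on $z$ instead shows that this quantity is at least $\mathrm{KL}(Ma\|Nb)$. The case $M=N$ of that bound is *data processing*, and the case $a=b$ is *joint convexity*. *Pinsker's inequality* (Tsybakov, 2009, Lemma 2.5) states that $\sup_A|a(A)-b(A)|\le\sqrt{\mathrm{KL}(a\|b)/2}$.

## 4 Projected SFBD in Two Directions

### 4.1 Reversing a Channel

**Definition 1** (Reversal)**.** *A kernel $L$ reverses a kernel $M$ at a law $b$ if*
$$b(dx)\,M_x(dz)=(Mb)(dz)\,L_z(dx).\tag{4}$$

In other words, $L$ is the posterior under the prior $b$. It always exists on standard Borel spaces. Integrating out $z$ gives $LMb=b$, so Eq. (4) read from right to left says:
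$$L\text{ reverses }M\text{ at }b\quad\Longrightarrow\quad M\text{ reverses }L\text{ at }Mb.\tag{5}$$

### 4.2 Posterior Updates on the Record Space

Before projection, an exact update has the form
$$b\ \longmapsto\ (1-\gamma)b+\gamma LMa,\qquad L\text{ reversing }M\text{ at }b.\tag{6}$$
It sends a target $a$ through a channel and back, then mixes the result into $b$. Here is the update of a law $p$ with posterior $u$, together with its image under $r$:
$$p\mapsto(1-\gamma)\,p+\gamma\,u\,r\,p_{\rm data},\qquad\quad rp\mapsto(1-\gamma)\,rp+\gamma\,r\,u\,q.$$
By Eq. (5), both have the form (6). The first has target $p_{\rm data}$ and channel $r$, while the second has target $q$ and channel $u$. A single descent inequality for (6) thus controls both $H_k$ and $D_k$.

### 4.3 From One Inequality to Distribution Recovery

Section A states the assumptions and proves the theorem. Put
$$\Delta=\sum_{k\ge0}\delta_k,\qquad \gamma_{\min}=\min\Big\{\frac{\gamma_{\rm base}}{\max\{\sqrt{v_0},\Delta\}},\ \gamma_{\max}\Big\},\qquad C=\frac{H_0+\gamma_{\max}\Delta}{\gamma_{\min}}.$$

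**Theorem 1** (Anonymous, 2027, with an explicit constant)**.** *Let the iterates satisfy Eqs. (1)–(3) and Assumption 1.*

1. *We have $\sum_kD_k\le C<\infty$. In particular, $D_k\to0$ and $\min_{0\le k<K}D_k\le C/K$ for all $K\ge1$.*
2. *With exact posteriors (Assumption 2), $D_k$ is nonincreasing from the first feasible iterate, and $D_K\le C/K$ for all $K\ge1$.*
3. *Under Assumption 3, with exact or inexact posteriors, $\inf_{p\in\mathcal S}d_{\rm w}(p^k,p)\to0$ for any metric $d_{\rm w}$ of weak convergence. If $\mathcal S=\{p_{\rm data}\}$, then $p^k\to p_{\rm data}$ weakly.*

**Remark 1.** *Eq. (3) enters the proof only through $\gamma_{\min}\le\gamma_k\le\gamma_{\max}$. The theorem therefore holds for any step sizes in $(0,1]$ that are bounded away from zero, with their bounds used in $C$.*

## 5 Comparison of Proofs

Table 1 lists what a reader must check in each proof. The main saving is the whole KL calculation in Step 3 of the source proof. Its outcome, including the remainder term in the source's Eq. (24), is obtained here by substitution into a lemma that the rate requires anyway. The second saving is the limit argument in the source's Step 2.

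Table 1: The source proof (its Sections B.3 and B.5) and the present one. Our lemma is proved once and invoked twice; its proof is counted once.

| Component | Source proof | This proof |
|---|---|---|
| Descent inequalities derived | 2 | 1 |
| Chain-rule identities | 3 | 1 |
| Convexity bounds | 3 | 1 |
| Data-processing bounds | 2 | 1 |
| Telescoping sums | 2 | 1 |
| Monotonicity | Auxiliary coupling compared with two joint laws | Substitution |
| Step sizes | Solve the recursion, split the sum, prove $v_k\to0$ | $v_k\le\max\{v_0,\Delta^2\}$ |

The treatment of the projection, the remaining telescoping sum and the subsequence argument follow the source paper. In the last of these, Pinsker's inequality replaces weak lower semicontinuity of KL.

## 6 Conclusion

The rate and the monotonicity of Projected SFBD come from one recovery inequality, applied first to the observation kernel and then to its posterior. With a lower bound on the step size, this gives the whole convergence theorem. As in the source paper, the result concerns the idealized iteration on laws, and we do not verify its hypotheses for a trained model.

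## A Formal Conditions and Proof of Theorem 1

### A.1 Assumptions

Each condition below is among those in Section B.5 of the source paper, where it serves the same part of the theorem.

**Assumption 1** (Standing Conditions)**.** *$H_0<\infty$ and $\Delta<\infty$. The Markov kernel $R$ satisfies $Rp_{\rm data}=p_{\rm data}$, and $p^k\in\mathfrak P_{\mathcal C}$ for $k\ge1$.*

**Assumption 2** (Exact Posteriors; Part 2 Only)**.** *For every $k$, $\hat u^k_y=u^k_y$ for $q$-almost all $y$. Posterior aggregation $p^k\mapsto u^kq$ and relaxed mixing preserve $\mathfrak P_{\mathcal C}$, and $R$ fixes each member of $\mathfrak P_{\mathcal C}$.*

**Assumption 3** (Compactness; Part 3 Only)**.** *In the weak topology, $\{p^k\}$ is relatively compact, $p\mapsto rp$ is continuous, and $\mathfrak P_{\mathcal C}$ is closed.*

### A.2 The Recovery Inequality

**Lemma 1.** *Let $\mathrm{KL}(a\|b)<\infty$. Let $L^a$ and $L$ reverse $M$ at $a$ and at $b$, respectively. For a kernel $W$, put $\mathcal E(W)=\int\mathrm{KL}(L^a_z\|W_z)\,(Ma)(dz)$. If $\mathcal E(W)\le\mathcal E(L)+\delta$ and $\gamma\in[0,1]$, then*
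$$\boxed{\mathrm{KL}\big(a\,\big\|\,(1-\gamma)b+\gamma WMa\big)\le\mathrm{KL}(a\|b)-\gamma\,\mathrm{KL}(Ma\|Mb)+\gamma\delta.}\tag{7}$$

*Proof.* The pair of laws on the left is a mixture of the pair $(a,b)$, with weight $1-\gamma$, and the pairs $(L^a_z,W_z)$, with weight $\gamma\,(Ma)(dz)$. By joint convexity, the left side is at most
$$(1-\gamma)\,\mathrm{KL}(a\|b)+\gamma\,(\mathcal E(L)+\delta).$$
The joint laws $a(dx)M_x(dz)$ and $b(dx)M_x(dz)$ have divergence $\mathrm{KL}(a\|b)$. The chain rule, conditioning on $z$, thus gives $\mathcal E(L)=\mathrm{KL}(a\|b)-\mathrm{KL}(Ma\|Mb)$, with all terms finite. Substituting proves Eq. (7). □

### A.3 Proof of Theorem 1

**Step 1: The lemma forwards.** Take $(a,b,M,L,W)=(p_{\rm data},\,p^k,\,r,\,u^k,\,\hat u^k)$ and $\delta=\delta_k$, as Eq. (2) allows. Since $R$ fixes $p_{\rm data}$, data processing and Eq. (7) give
$$H_{k+1}\le\mathrm{KL}(p_{\rm data}\|\bar p^{k+1})\le H_k-\gamma_kD_k+\gamma_k\delta_k,$$
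where each $H_k$ is finite by induction. As $v_{k+1}$ is a weighted average of $v_k$ and $\delta_k^2\le\Delta^2$, it never exceeds $\max\{v_0,\Delta^2\}$. Hence $\gamma_k\ge\gamma_{\min}>0$. Summing over $k$ gives $\gamma_{\min}\sum_kD_k\le H_0+\gamma_{\max}\Delta$, which is Part 1.

**Step 2: The lemma backwards.** By Eq. (5), $r$ reverses $u^k$ at $rp^k$, and $D_k$ is finite by Step 1. So we may take $(a,b,M,L,W)=(q,\,rp^k,\,u^k,\,r,\,r)$ and $\delta=0$. With exact posteriors, Eq. (7) reads
$$\mathrm{KL}(q\|r\bar p^{k+1})\le D_k-\gamma_k\,\mathrm{KL}(u^kq\|p^k).$$
If $p^k\in\mathfrak P_{\mathcal C}$, Assumption 2 gives $p^{k+1}=\bar p^{k+1}$, so $D_{k+1}\le D_k$. This applies to every $k\ge1$, and to $k=0$ if $p^0$ is feasible. Thus $KD_K\le D_1+\dots+D_K\le C$, which is Part 2.

**Step 3: Limit points.** By Part 1 and Pinsker's inequality, $rp^k\to q$ in total variation, hence weakly. Under Assumption 3, every subsequence of $(p^k)$ has a further subsequence with a weak limit $p$. Continuity gives $rp=q$ and closedness gives $p\in\mathfrak P_{\mathcal C}$, so $p\in\mathcal S$. The distance to $\mathcal S$ therefore tends to zero along a subsequence of every subsequence, and so along the whole sequence. When $\mathcal S=\{p_{\rm data}\}$, this is weak convergence to $p_{\rm data}$. □

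### A.4 The Meaning of Exact Posteriors

The main text of the source paper abbreviates perfect posterior estimation as "$\delta_k=0$", while its formal Condition 2 requires $\hat u^k=u^k$. Assumption 2 follows the formal condition. The following example, which is not part of the proof, shows that $\delta_k=0$ alone would not give monotonicity.

Take three admissible trajectories, all fixed by $R$. The first two always produce the empty record, and the third produces it with probability $1/2$. Let $p_{\rm data}=(1,0,0)$ and $p^0=(\tfrac12,\tfrac12,0)$, so that $q$ is concentrated on the empty record and $D_0=0$. At that record the exact posterior is $p^0$; let the learned one be $(\tfrac12,0,\tfrac12)$. Both integrals in Eq. (2) equal $\log2$. With exact posteriors at all later steps, we may take $\delta_k=0$ for every $k$. Yet $D_1=-\log(1-\gamma_0/4)>D_0$.
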